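# The Cost of Ordering Away Profit Estimation Error in the Newsvendor Model

Claude

*Autonomous unpublished manuscript*

In this paper we ask whether a data-driven Newsvendor can remove the bias in its profit forecast by changing the order quantity instead of the forecast, and we determine the cost of doing so. With $n$ demand observations, the Sample Average Approximation (SAA) order has regret of order $1/n$, and its in-sample profit has a known positive bias of the same order. We consider all ordering rules, including randomized ones, and find a sharp threshold in the smoothness $\beta$ of the demand density. If $\beta<1$, the bias is conserved: under suitable priors, every consistent rule has the same average first-order bias as SAA. If $\beta\ge1$, a combination of a few order statistics reduces the bias to $o(1/n)$, but the best attainable worst-case regret rises to exactly the order $n^{-2\beta/(2\beta+1)}$. For a continuously differentiable density this is $n^{-2/3}$. No consistent rule that is monotone in past demand can remove the bias, however smooth the density. For exponential families we obtain the optimal regret constant, whose reciprocal is the difference of the reciprocals of the maximum likelihood and SAA constants.

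*Key words:* Newsvendor, estimation error, regret, order statistics, minimax rates

## 1. Introduction

In this paper we study ordering rules whose average profit on past demand is an asymptotically unbiased forecast of their future profit. Our starting point is Siegel and Wagner (2023), who showed that the SAA order is not such a rule. With price $p$, cost $c$, demand density $f$ and optimal order $y^*$, its in-sample profit is too high on average by

$$\frac{c(1-c/p)}{nf(y^*)}+o(1/n).$$

They estimate this term and subtract it from the forecast.

The bias arises because the order is fitted to the data that evaluate it, which suggests a second remedy. The Newsvendor could shrink, round, randomize or robustify the order until it no longer overfits. This would be attractive whenever someone else, such as a lender or an auditor, computes the forecast by replaying the proposed order on the demand history. Since the bias is only of order $1/n$, one might expect to remove it by giving up profit of order $1/n$. We prove that this expectation is correct in exponential families and wrong in every class of finite smoothness.

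### 1.1. Contributions

We obtain four results.

- **A conservation law.** If the density is only known to be Hölder continuous of order $\beta<1$, a consistent rule can move the bias between demand distributions but cannot remove it. For a generic distribution, the Siegel–Wagner formula describes the rule's bias along a subsequence of sample sizes.
- **The exact rate.** For every $\beta\ge1$ we construct a rule with bias $o(1/n)$ and regret $O(n^{-2\beta/(2\beta+1)})$, and we prove a matching lower bound over all rules. The threshold $\beta=1$ is the smoothness that Siegel and Wagner (2023) assume.
- **Monotone rules fail.** Any consistent rule that removes the bias must sometimes order less because a past demand was larger.
- **An exact constant.** In exponential families the optimal regret is asymptotically $R_*/n$, where $1/R_*=1/R_{ml}-1/R_{saa}$.

### 1.2. Literature Review

The optimism of an optimized in-sample objective is known as the optimizer's curse (Smith and Winkler 2006). Most work takes the decision rule as given and corrects the estimate. This includes the covariance penalties of Efron (2004), the Newsvendor corrections of Siegel and Wagner (2021, 2023), and the debiasing method of Gupta et al. (2024). It also includes the criterion of Iyengar et al. (2023), which covers a broad class of rules with influence function expansions and recovers the Siegel–Wagner formula. We fix the estimate and optimize over the rule, with no expansion assumed.

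Other work modifies the decision to raise expected profit (Liyanage and Shanthikumar 2005, Besbes and Mouchtaki 2023). Lam and Wang (2026) do so with control variates built from side information. Our parametric rule also uses a control variate, with the coefficient chosen to cancel the profit bias. Our nonparametric rule has the form of the quasiquantiles of Reiss (1980); see also Falk (1984). Those estimators use bounded weights to reduce error at second order, whereas our weights diverge.

Stability and limited use of information give upper bounds on in-sample bias (Bousquet and Elisseeff 2002, Russo and Zou 2016). Lower bounds on the correlation between an accurate estimate and its data come from fingerprinting arguments (Bun et al. 2014) and the score attack of Cai et al. (2023). From this literature we borrow the device of integrating a score identity by parts against a prior, which rests on the identity of Stein (1981). Our prior uses the Schauder description of Hölder functions due to Ciesielski (1960). The rate we find is that of estimating a density at a point (Stone 1980). We are not aware of earlier work that determines when in-sample profit can be made unbiased through the order, or the regret that this requires.

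**Paper Outline:** Section 2 defines the model. Section 3 presents the threshold, the optimal rate and their interpretation. Section 4 treats exponential families, and Section 5 concludes. The proofs are collected in the appendix.

## 2. Preliminaries

Let $p>c>0$ and $q=1-c/p$. Past demands $X_1,\dots,X_n\ge0$ are i.i.d. with distribution function $F$ and empirical distribution function $\hat F$. Demand may be unbounded, but orders cannot exceed a fixed capacity, which we take as the unit of measurement. The true and in-sample profits of an order $y\in[0,1]$ are

$$\pi_F(y)=pE\min\{X,y\}-cy=p\int_0^y(q-F),\qquad \hat\pi(y)=p\int_0^y(q-\hat F).$$

The optimal order is $y^*=F^{-1}(q)$.

### 2.1. An Ordering Rule Perspective

A *rule* specifies, for each $n$, an order $Y\in[0,1]$ that is a measurable function of the sample and an independent random seed. Its *bias* and *regret* are

$$B_n(F)\triangleq E[\hat\pi(Y)-\pi_F(Y)]=pE\int_z^Y(F-\hat F),\qquad R_n(F)\triangleq\pi_F(y^*)-E\pi_F(Y)=pE\int_{y^*}^Y(F-q).\tag{1}$$

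Any nonrandom $z\in[0,1]$ may be used in (1), because $E\hat F=F$.

A rule is *consistent* on a class if $R_n(F)\to0$ for each $F$ in the class. It is *profit-unbiased* on the class if $nB_n(F)\to0$ for each $F$ in the class. Neither definition requires uniformity. We write the Siegel–Wagner constant as

$$b(F)\triangleq\frac{c(1-c/p)}{f(y^*)}=\frac{pq(1-q)}{f(y^*)}.$$

Let $X_{(i)}$ be the order statistics of the capped demands $\min\{X_i,1\}$. The SAA order is $X_{(k)}$ with $k=\lceil nq\rceil$. We represent $X_i=F^{-1}(U_i)$ with i.i.d. uniform $U_i$, so that $X_{(i)}=Q(U_{(i)})$ for $Q=\min\{F^{-1},1\}$. We set $\mu_i=EU_{(i)}=i/(n+1)$. For a function $\psi$, we write $\bar\psi=n^{-1}\sum_i\psi(X_i)$.

### 2.2. The Demand Distributions

Fix a closed interval $J\subset(0,1)$ and constants $\delta,K>0$. We call $F$ *regular* if it has a continuous density on $J$ with $1/K\le f\le K$, and $F(J)\supset[q-2\delta,q+2\delta]$. We call $z$ *central* if $|F(z)-q|\le\delta$.

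Central points stay a fixed distance from the ends of $J$. Hence, for regular $F$, central $z$, $|u-q|\le\delta$, and all $t$ and $v$,

$$|F(t)-F(z)|\le C|t-z|,\qquad |Q(v)-Q(u)|\le C|v-u|,\qquad C^{-1}E(Y-y^*)^2\le R_n(F)\le CE(Y-y^*)^2.\tag{2}$$

Throughout, $C$ denotes a constant that depends only on $p$, $c$, the class of distributions, and the integer $r$ of Section 3.3.

Let $C^\beta$ be the Banach space of functions with $\lfloor\beta\rfloor$ continuous derivatives, the last of which is Hölder of order $\beta-\lfloor\beta\rfloor$ when $\beta$ is not an integer. Its norm is the sum of the supremum norms of the function and these derivatives, plus the Hölder constant. In particular, $C^1$ means continuously differentiable.

Fix any base distribution $F_0$ whose optimal order $y_0$ lies in $(0,1)$ and which has a positive continuous density $f_0$ near $y_0$. For $g\in C^\beta[0,1]$, extended by $g(x)=g(1)$ for $x>1$, define

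$$dF_g\propto e^{g}\,dF_0,\qquad \mathcal F_\beta\triangleq\{F_g:\|g\|_{C^\beta}<\rho\}.$$

We choose $J,\delta,K$ and $\rho>0$ so that $F_g$ is regular whenever $\sup|g|\le\rho$. Every sufficiently small $\rho$ is allowed. Our negative results therefore hold in arbitrarily small neighborhoods of, for example, any lognormal distribution whose optimal order is below capacity.

## 3. Removing the Bias Through the Order Is Either Impossible or Costly

We state the main theorem in Section 3.1 and derive its negative parts in Section 3.2. Section 3.3 constructs the optimal rule, and Section 3.4 explains how it works.

### 3.1. The Form of the Cost

By (2), SAA has regret $O(1/n)$ uniformly on every $\mathcal F_\beta$. The following theorem, which is a consequence of Propositions 1–3, shows what changes when the in-sample profit must be unbiased.

**Theorem 1.** *Let $\beta>0$ and $f_0\in C^\beta(J)$.*

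*(a) If $\beta<1$, no rule is both consistent and profit-unbiased on $\mathcal F_\beta$.*

*(b) If $\beta\ge1$, every rule that is profit-unbiased on $\mathcal F_\beta$ satisfies*

$$\liminf_{n\to\infty}\ n^{2\beta/(2\beta+1)}\sup_{F\in\mathcal F_\beta}R_n(F)>0.$$

*(c) If $\beta\ge1$, there is a rule, depending only on $q$ and $\beta$, that is profit-unbiased on $\mathcal F_\beta$ and satisfies*

$$\sup_{F\in\mathcal F_\beta}R_n(F)=O\big(n^{-2\beta/(2\beta+1)}\big).$$

### 3.2. The Derivation of the Cost

**3.2.1. Auxiliary Results.** Define $\Gamma(S,z)\triangleq\mathrm{Cov}(S,-\hat F(z))$, the covariance of a statistic $S$ with the fraction of past demands above $z$. Siegel and Wagner (2023) interpreted the bias of SAA as a covariance. Lemma 1 gives a related approximation for every rule.

**Lemma 1.** *Let $F$ be regular and $z$ central. Let $Y$ be the projection onto $[0,1]$ of a statistic $\tilde Y$ with $s^2=E(\tilde Y-z)^2<\infty$. Then*

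$$|nB_n(F)-np\,\Gamma(\tilde Y,z)|\le C\big(\sqrt n\,s^{3/2}+s\big).$$

Lemma 2 evaluates this covariance for order statistics. It also supplies the Siegel–Wagner formula for merely continuous densities, which we need below the threshold. Let $\kappa(v,u)=\min\{v,u\}-vu$.

**Lemma 2.** *Let $F$ be regular, $z$ central and $|\mu_i-q|\le\delta$. Put $h(v)=Q'(v)\kappa(v,F(z))$ for $|v-q|<2\delta$, and $h(v)=0$ otherwise. Then*

$$n\Gamma(X_{(i)},z)=Eh(U_{(i)})+O(1/n).$$

*For SAA, $nB_n(F)$ is bounded uniformly over regular $F$ and converges to $b(F)$.*

Lemma 3 describes the effect of tilting demand. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

**Lemma 3.** *(a) Let $dF_t\propto e^{t\psi}dF$, where $\psi$ is continuous on $J$ and $F_t$ is defined and regular for $t$ in an open interval. Let $y_t$ be the optimal order under $F_t$. For every bounded statistic $S$,*

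$$\frac{d}{dt}E_tS=n\,\mathrm{Cov}_t(S,\bar\psi),\qquad \frac{dy_t}{dt}=\frac{\mathrm{Cov}_t(\psi(X),I_{X>y_t})}{f_t(y_t)}.$$

*(b) Take $F=F_0$ and $\psi(x)=\zeta((x-y_0)/\epsilon)$. As $\epsilon\to0$, uniformly in $0\le t\le\epsilon$,*

$$E_t|\psi(X)-I_{X>y_t}|=O(\epsilon),\qquad b(F_t)\to b(F_0),\qquad p\,\frac{dy_t}{dt}\to b(F_0).$$

**3.2.2. Main Propositions.** The first proposition is the conservation law. We say that a property holds *generically* in $\mathcal F_\beta$ if it holds for $F_g$ whenever $g$ lies in some dense $G_\delta$ subset of $\{\|g\|_{C^\beta}<\rho\}$.

**Proposition 1.** *Let $0<\beta<1$. For every open ball in $\{\|g\|_{C^\beta}<\rho\}$, there are a random function $G$ with values in that ball and a random continuous function $\Psi$ with $E\sup|\Psi|<\infty$ that have the following property. If the sample is drawn from $F_G$, then for every $n$ and every rule,*

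$$nE[B_n(F_G)]=pE[\Psi(Y)].\tag{3}$$

*Every rule that is consistent on $\mathcal F_\beta$ satisfies*

$$\lim_{n\to\infty}nE[B_n(F_G)]=E[b(F_G)],\tag{4}$$

*and generically it satisfies $\liminf_n|nB_n(F)-b(F)|=0$.*

No rate of convergence is assumed in (4), and the prior does not depend on the rule. The second proposition shows that, above the threshold, removing even a fixed fraction of the bias changes the rate of the regret.

**Proposition 2.** *Let $\beta\ge1$ and $0<\eta\le1$. If $\limsup_n\sup_{\mathcal F_\beta}nB_n(F)/b(F)\le1-\eta$, then*

$$\liminf_{n\to\infty}\ n^{2\beta/(2\beta+1)}\sup_{F\in\mathcal F_\beta}R_n(F)\ge\eta^2/C.$$

*If instead the rule is profit-unbiased on $\mathcal F_\beta$, the left side is positive.*

### 3.3. Correcting the Order

Let $\beta\ge1$, and fix an integer $r\ge2$ with $2r\ge\beta+1$. For a positive integer $m$ and $\eta\in[0,2]$, define

$$\tilde Y=X_{(k)}-\lambda\sum_{j=-r}^rd_jX_{(k+jm)},\tag{5}$$

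where

$$d_j=(-1)^j\binom{2r}{r+j},\qquad A=\binom{2r-2}{r-1},\qquad \epsilon=\frac m{n+1},\qquad \lambda=\frac{\eta\,q(1-q)}{A\epsilon}.$$

The rule orders the projection of $\tilde Y$ onto $[0,1]$, and uses SAA if a rank in (5) is out of range. For $1\le\beta\le3$ and $\eta=1$, five order statistics suffice:

$$\tilde Y=X_{(k)}-\frac{(n+1)q(1-q)}{2m}\Big(X_{(k-2m)}-4X_{(k-m)}+6X_{(k)}-4X_{(k+m)}+X_{(k+2m)}\Big).$$

Let $\tilde U$ be the right side of (5) with each $X_{(i)}$ replaced by $U_{(i)}$. Let $z_n$ be the same expression with each $X_{(i)}$ replaced by $Q(\mu_i)$. We write $\|\cdot\|_a$ for the $L^a$ norm of a random variable.

**Lemma 4.** *Let $\beta\ge1$, $f_0\in C^\beta(J)$ and $F\in\mathcal F_\beta$. Suppose that $m/\sqrt n\to\infty$ and $m/n\to0$. Then, for large $n$:*

*(a) $|z_n-Q(\mu_k)|\le C\eta\epsilon^\beta$, and $z_n-Q(\mu_k)=o(\epsilon)$.*

*(b) $\|\tilde Y-z_n-Q'(\mu_k)(\tilde U-\mu_k)\|_2\le Cn^{-1/2}$, and $\|\tilde U-\mu_k\|_2\le C(n^{-1/2}+\eta m^{-1/2})$.*

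*(c) For nonrandom $z=Q(\mu_k)+o(\epsilon)$, we have $np\,\Gamma(\tilde Y,z)=(1-\eta)b(F)+o(1)$.*

*The $o(\cdot)$ terms are uniform in $\eta$. When $\beta>1$ and $z=z_n$, they are also uniform in $F$.*

**Proposition 3.** *Let $\beta\ge1$ and $f_0\in C^\beta(J)$.*

*(a) If $m/n^{2/3}\to\infty$ and $m/n\to0$, then for $F\in\mathcal F_\beta$ and large $n$, rule (5) satisfies*

$$nB_n(F)=(1-\eta)b(F)+o(1),\qquad R_n(F)\le C\Big[\frac1n+\eta^2\Big(\frac1m+\Big(\frac mn\Big)^{2\beta}\Big)\Big].$$

*If $\beta>1$, the $o(1)$ term is uniform on $\mathcal F_\beta$, and $m=\lceil n^{2\beta/(2\beta+1)}\rceil$ is permitted.*

*(b) Let $\beta=1$ and $r=2$. There are a constant $M$ and a sequence $\eta_n\in[0,2]$, depending only on $q$, such that rule (5) with $m=\lceil Mn^{2/3}\rceil$ and $\eta=\eta_n$ is profit-unbiased on $\mathcal F_1$ and has worst-case regret $O(n^{-2/3})$.*

For $\beta>1$, Propositions 2 and 3 give the whole trade-off up to constants. Uniformly removing a fraction $\eta$ of the bias costs regret of order $\eta^2n^{-2\beta/(2\beta+1)}$.

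### 3.4. Interpretation of the Cost

**3.4.1. The Correction Estimates a Jump.** The following informal picture explains the exponents. A sample with too many demands above $y^*$ raises the SAA order and also makes larger orders look more profitable. Such a sample resembles one drawn from a density that jumps upward at $y^*$. A Newsvendor who knows that the density is smooth can recognize the jump as noise.

With $\eta=1$, the correction in (5) is $q(1-q)$ times an estimate of the jump in $1/f$ at $y^*$, based on a window of width about $\epsilon$. Its squared error, of order $(n\epsilon)^{-1}+\epsilon^{2\beta}$, enters the order and becomes regret.

The correction also displaces the order by about $\epsilon^\beta$. It works only if the order remains inside the window in which the jump was measured, which fails when $\beta<1$. Proposition 1 shows that no other construction avoids this obstacle.

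**3.4.2. Monotone Rules Keep the Bias.** Some weights in (5) are negative, and this feature cannot be avoided. Call a rule *monotone* if, for each value of its seed, the order is nondecreasing in every $X_i$. Shrinking the SAA order toward a constant, adding independent noise to it, bagging it and rounding it all give monotone rules.

**Proposition 4.** *For every $\beta>0$, a monotone rule that is consistent on $\mathcal F_\beta$ generically satisfies $\limsup_n nB_n(F)\ge b(F)$.*

Rounding shows how the bias can be hidden. On a grid of mesh $n^{-1/4}$, the rounded SAA order is almost deterministic, and thus has almost no bias, unless $y^*$ is close to a midpoint between grid points. The bias has been concentrated near those midpoints, which is why our statements concern averages, worst cases and subsequences.

## 4. Exact Results for Exponential Families of Demand

We now let $dF_\theta\propto e^{\theta^\top T}dF_0$. Here $T$ takes values in $\mathbb R^d$, is continuous on $J$, and has under $F_0$ a nonsingular covariance matrix and a finite moment generating function near zero. The exponential, gamma and lognormal families are examples.

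Let $\chi_0(x)=(I_{x>y^*}-(1-q))/f_\theta(y^*)$, and let $\chi_1$ be its projection in $L^2(F_\theta)$ onto the span of the centered coordinates of $T$. Put $V_i=\mathrm{Var}_\theta(\chi_i)$. Since $\chi_0$ jumps at $y^*$ and $\chi_1$ does not, $V_1<V_0$. We assume $V_1>0$ at $\theta=0$, which says that $y^*$ has a nonzero gradient in $\theta$. The limits of $nR_n$ for SAA and for the maximum likelihood order $Y_{ml}$ are

$$R_{saa}=\tfrac12\,pf_\theta(y^*)V_0,\qquad R_{ml}=\tfrac12\,pf_\theta(y^*)V_1.$$

**Theorem 2.** *Let $\Theta$ be a sufficiently small open ball around $0$, and define $R_*(\theta)$ by*

$$\frac1{R_*}=\frac1{R_{ml}}-\frac1{R_{saa}}.$$

*(a) Let $\hat\ell$ be the maximum likelihood estimate of $\ell=V_1/(V_0-V_1)$. The projection onto $[0,1]$ of $Y_{ml}+\hat\ell\,(Y_{ml}-X_{(k)})$ satisfies $nB_n\to0$ and $nR_n\to R_*$, uniformly on $\Theta$.*

*(b) Every rule that is profit-unbiased on $\{F_\theta:\theta\in\Theta\}$ satisfies, for every nonempty open $\Theta'\subset\Theta$,*

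$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta'}\frac{nR_n(F_\theta)}{R_*(\theta)}\ge1.$$

For exponential demand with mean $\mu$, we have $R_{saa}=(p-c)\mu/2$ and $R_{ml}=c\mu\ln^2(p/c)/2$. In the example of Siegel and Wagner (2023), where $p=5$, $c=3$ and $\mu=200$ in the original units, this gives $R_{ml}\approx78.3$, $R_*\approx128.6$ and $R_{saa}=200$. In general, the profit-unbiased rule has asymptotically lower regret than SAA exactly when $R_{ml}<R_{saa}/2$. As a family becomes rich enough for $R_{ml}$ to approach $R_{saa}$, the constant $R_*$ diverges, in agreement with Theorem 1.

## 5. Conclusion

In this paper we showed that the profit bias identified by Siegel and Wagner (2023) extends far beyond SAA. Below one derivative of smoothness, no consistent rule removes it. With $\beta\ge1$ derivatives, it can be removed only by a nonmonotone rule with worst-case regret of order at least $n^{-2\beta/(2\beta+1)}$, and this rate is attained. Without a parametric model, the profit lost is therefore of larger order than the bias removed. This gives a strong reason to adjust the forecast whenever that is permitted.

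Our nonparametric results are asymptotic and identify rates rather than constants. Finding the sharp constants is one direction for future research. Another is to determine how the smoothness threshold changes when orders depend on features.

## Appendix. Proofs

We write $\xi_i=U_{(i)}-\mu_i$ and use two standard bounds on beta moments: $\|\xi_i\|_4\le Cn^{-1/2}$ and $\|\xi_{i+l}-\xi_i\|_2\le\sqrt{l}/n$.

We also use that, for fixed $n$ and a fixed rule, $B_n(F_g)$ and $b(F_g)$ are continuous in $g$ in the supremum norm. For $B_n$, this holds because the law of the sample is continuous in total variation, profits are bounded, and $\pi_{F_g}$ varies continuously in the supremum norm. For $b$, it holds because $y^*$ and the density on $J$ vary continuously.

**Proof of Lemma 1.** Let $F$ and $\hat F$ refer here to the capped demands. This changes neither function on $[0,1)$, preserves (2), and makes $F-\hat F$ vanish elsewhere. Hence (1) holds with $\tilde Y$ in place of $Y$. With $W(t)=(F-\hat F)(z+t)-(F-\hat F)(z)$, we obtain

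$$B_n(F)/p=\Gamma(\tilde Y,z)+E\int_0^{\tilde Y-z}W(t)\,dt.\tag{6}$$

Up to sign, $nW(t)$ is a centered binomial variable, whose mean $\nu$ before centering is at most $Cn|t|$ by (2). Its sixth moment is at most $C(\nu+\nu^3)$, so $\|W(t)\|_6\le C(\sqrt{|t|/n}+1/n)$. By the inequalities of Hölder and Chebyshev, the absolute value of the last term in (6) is at most

$$\int_{\mathbb R}P(|\tilde Y-z|\ge|t|)^{5/6}\,\|W(t)\|_6\,dt\le C\int_0^\infty\min\{1,s/t\}^{5/3}\Big(\sqrt{t/n}+\frac1n\Big)dt\le C\Big(\frac{s^{3/2}}{\sqrt n}+\frac sn\Big).\tag{7}$$

Multiplying by $np$ gives the claim. □

**Proof of Lemma 2.** We have $X_{(i)}=\int_0^1I_{n\hat F(t)\le i-1}\,dt$. Let $N_t$ be binomial with parameters $n-1$ and $F(t)$. Then

$$P(n\hat F(t)\le i-1\mid X_1)=P(N_t\le i-2)+I_{X_1>t}\,P(N_t=i-1).$$

By symmetry, $\Gamma(X_{(i)},z)=\mathrm{Cov}(X_{(i)},I_{X_1>z})$. Therefore

$$n\Gamma(X_{(i)},z)=\int_0^1nP(N_t=i-1)\,\kappa(F(t),F(z))\,dt.$$

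The factor $nP(N_t=i-1)$ is the density of $U_{(i)}$ evaluated at $F(t)$. Where $|F(t)-q|\ge2\delta$, it is exponentially small by Hoeffding's inequality. On the remaining interval, the substitution $v=F(t)$ gives $Eh(U_{(i)})$.

For SAA take $i=k$ and $z=y^*$. By (2), $s=O(n^{-1/2})$, so Lemma 1 gives $nB_n(F)=pEh(U_{(k)})+O(n^{-1/4})$. The function $h$ is bounded by $K$ and continuous at $q$, and $ph(q)=b(F)$. Since $U_{(k)}\to q$ in probability, both assertions follow. □

**Proof of Lemma 3.** The score of the sample is $n(\bar\psi-E_t\psi)$. Differentiation under the integral is valid in the interior of an exponential family, which gives the first identity. Likewise, $\partial_tF_t(y)=-\mathrm{Cov}_t(\psi(X),I_{X>y})$. The implicit function theorem, applied to $F_t(y_t)=q$, gives the second identity.

In (b), the second identity implies $|y_t-y_0|\le Kt$. Thus $\psi(x)-I_{x>y_t}$ is bounded by one and vanishes unless $|x-y_t|\le(K+1)\epsilon$, which proves the first claim. It follows that $dy_t/dt=[q(1-q)+O(\epsilon)]/f_t(y_t)$. Since $f_t(y_t)\to f_0(y_0)$ uniformly in $t\le\epsilon$, the other two claims hold. □

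**Proof of Proposition 1.** *The expansion.* For $j\ge0$ and $0\le l<2^j$, let $\phi_{jl}$ be the symmetric tent function of height one on $[l2^{-j},(l+1)2^{-j}]$, and put $\gamma_{jl}=2^{-j-2}$. Add one index $*$, with $\phi_*(x)=\min\{x,1\}$ and $\gamma_*=1$. For $x\ge0$ and $y\in[0,1]$,

$$\min\{x,y\}=\sum_\nu\gamma_\nu\phi_\nu(x)\phi_\nu(y).$$

Indeed, for $x\le1$ the partial sums over levels are the successive dyadic piecewise linear interpolants of $\min\{\cdot,y\}$, and both sides are constant for $x\ge1$. The series converges uniformly because $\sum_l\phi_{jl}\le1$. Hence every rule satisfies

$$B_n(F)=p\sum_\nu\gamma_\nu\,\mathrm{Cov}_F(\phi_\nu(Y),\bar\phi_\nu).\tag{8}$$

*The prior.* Let the $\theta_\nu$ be i.i.d. with density $w(t)\propto\exp\{-1/(1-t^2)\}$ on $(-1,1)$. The function $\sigma(t)=-w'(t)/w(t)=2t/(1-t^2)^2$ has finite moments of all orders under $w$. Let $g_0$ be the center of the given ball. For $a>0$, put $a_*=a$ and $a_{jl}=a2^{-\beta j}$, and define

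$$G=g_0+\sum_\nu a_\nu\theta_\nu\phi_\nu,\qquad \Psi=\sum_\nu\frac{\gamma_\nu}{a_\nu}\,\sigma(\theta_\nu)\phi_\nu.$$

Level $j$ of the first series is bounded by $a2^{-\beta j}$ and has Lipschitz constant at most $2a2^{(1-\beta)j}$. Because $0<\beta<1$,

$$\sum_j\min\{2^{-\beta j},\,2^{(1-\beta)j}|x-x'|\}\le C|x-x'|^\beta.$$

Thus $\|G-g_0\|_{C^\beta}\le Ca$, and $G$ always lies in the ball once $a$ is small.

For the second series, choose $e>1/(1-\beta)$. Then $E\max_l|\sigma(\theta_{jl})|\le2^{j/e}\|\sigma(\theta_*)\|_e$. The expected supremum norm of level $j$ is therefore at most a constant times $2^{(\beta-1+1/e)j}$, which is summable. So $\Psi$ is almost surely continuous, and $E\sup|\Psi|<\infty$.

*The identity.* Let $E_\theta$ denote expectation given all the coefficients. By Lemma 3(a),

$$n\,\mathrm{Cov}_\theta(\phi_\nu(Y),\bar\phi_\nu)=a_\nu^{-1}\,\partial_{\theta_\nu}E_\theta\phi_\nu(Y).$$

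We integrate by parts in $\theta_\nu$, using that $w$ vanishes at $\pm1$. The prior mean of the right side is then $a_\nu^{-1}E[\sigma(\theta_\nu)\phi_\nu(Y)]$. Substituting in (8) proves (3). The summability just established justifies the exchange of sum and expectation.

*The limit.* If the rule is consistent, (2) shows that $Y\to y^*(F_G)$ in probability for every $\theta$. By dominated convergence, the right side of (3) tends to $pE\Psi(y^*(F_G))$. This limit is the same for all consistent rules. For SAA it equals $E[b(F_G)]$, by Lemma 2 and bounded convergence. This proves (4).

*Genericity.* For positive integers $N$ and $L$, the set

$$\{g:\ |nB_n(F_g)-b(F_g)|\ge1/L\ \text{ for all }n\ge N\}$$

is relatively closed in $\{\|g\|_{C^\beta}<\rho\}$. Suppose that it contains a ball. For each $n\ge N$, the continuous function $nB_n-b$ has constant sign on that ball, because the ball is connected. Its mean under the corresponding prior then has absolute value at least $1/L$, which contradicts (4). These countably many sets are thus nowhere dense, and Baire's theorem gives the last assertion. □

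**Proof of Proposition 2.** Put $\epsilon=n^{-1/(2\beta+1)}$, so that $\sqrt{n\epsilon}=\epsilon^{-\beta}$, and use the path of Lemma 3(b). Since $\|\psi\|_{C^\beta}\le C\epsilon^{-\beta}$, there is a constant $a\in(0,1]$ such that $F_t\in\mathcal F_\beta$ for $0\le t\le\tau\triangleq a\epsilon^\beta$. Because $\beta\ge1$, we have $\tau\le\epsilon$. Define

$$s^2=\sup_{0\le t\le\tau}E_t(Y-y_t)^2,\qquad x=s/\epsilon^\beta.$$

By the Cauchy–Schwarz inequality and Lemma 3(b),

$$n\,|\Gamma_t(Y,y_t)-\mathrm{Cov}_t(Y,\bar\psi)|\le Cs\sqrt{n\epsilon}=Cx.$$

Also, $\sqrt n\,s^{3/2}=x^{3/2}\epsilon^{(\beta-1)/2}\le x^{3/2}$ and $s\le x$. Lemmas 1 and 3(a) therefore give

$$nB_n(F_t)\ge p\,\frac d{dt}E_tY-C(x+x^{3/2}).$$

We average over $[0,\tau]$ and use $E_\tau Y-E_0Y\ge y_\tau-y_0-2s$. By Lemma 3(b),

$$\frac1\tau\int_0^\tau nB_n(F_t)\,dt\ge b(F_0)-o(1)-C(x+x^{3/2}).$$

By hypothesis, the left side is at most $(1-\eta)b(F_0)+o(1)$. Hence $\liminf x\ge\eta/C$, and (2) gives the first assertion.

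Now let the rule be profit-unbiased. The relatively closed sets

$$\{g:\ nB_n(F_g)\le b(F_g)/2\ \text{ for all }n\ge N\},\qquad N=1,2,\dots,$$

cover $\{\|g\|_{C^\beta}<\rho\}$. By Baire's theorem, one of them contains a ball, with center $g_1$ say. The distributions in that ball form the class $\mathcal F_\beta$ with base $F_{g_1}$ and a smaller radius. We apply the first assertion to this class with $\eta=1/2$. □

**Proof of Lemma 4.** Since $Q'=1/(f\circ Q)$, the chain rule shows that $Q$ is bounded in $C^{\beta+1}$ on $(q-2\delta,q+2\delta)$, uniformly over $\mathcal F_\beta$. In particular, $Q''$ is uniformly continuous there, with a common modulus of continuity when $\beta>1$. For large $n$, all the points $\mu_{k+jm}=\mu_k+j\epsilon$ lie within $\delta$ of $q$.

The $d_j$ are the coefficients of $(-\Delta)^r$, where $\Delta$ is the central second difference. They annihilate polynomials of degree below $2r$. Since $\Delta|j|=2I_{j=0}$, they also satisfy

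$$\sum_jd_j|j|=-2A.\tag{9}$$

(a) Taylor's theorem and $2r\ge\beta+1$ give $|\sum_jd_jQ(\mu_k+j\epsilon)|\le C\epsilon^{\beta+1}$. This sum is also $o(\epsilon^2)$, because quadratics are annihilated and $Q''$ is uniformly continuous. It remains to multiply by $\lambda\le C\eta/\epsilon$.

(b) Since $Q$ is bounded and has a bounded second derivative on the interval above, each $i=k+jm$ satisfies

$$Q(U_{(i)})-Q(\mu_i)=Q'(\mu_k)\xi_i+O(\epsilon|\xi_i|+\xi_i^2).$$

The first norm is thus at most $C(1+\lambda)(\epsilon n^{-1/2}+n^{-1})\le Cn^{-1/2}$, where we used $m\ge\sqrt n$. Next, $\tilde U-\mu_k=\xi_k-\lambda\sum_jd_j(\xi_{k+jm}-\xi_k)$. Its norm is at most $C(n^{-1/2}+\lambda\sqrt m/n)$, which is the second bound.

(c) The function $h$ of Lemma 2 is bounded, and it is Lipschitz on $(q-2\delta,q+2\delta)$. Hence $Eh(U_{(i)})=h(\mu_i)+O(n^{-1/2})$ for the ranks in (5). Both $n^{-1/2}$ and $F(z)-\mu_k$ are $o(\epsilon)$, and $\kappa$ is Lipschitz. Therefore

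$$n\Gamma(X_{(k+jm)},z)=Q'(\mu_k+j\epsilon)\,\kappa(\mu_k+j\epsilon,\mu_k)+o(\epsilon).$$

The two factors are

$$Q'(\mu_k)+Q''(\mu_k)j\epsilon+o(\epsilon)\qquad\text{and}\qquad\mu_k(1-\mu_k)+(\tfrac12-\mu_k)j\epsilon-\tfrac12|j|\epsilon.$$

Their product is an affine function of $j$, minus $Q'(\mu_k)|j|\epsilon/2$, plus $o(\epsilon)$. By (9),

$$n\Gamma(\tilde Y,z)=Q'(\mu_k)\,[\mu_k(1-\mu_k)-\lambda A\epsilon]+o(1)=(1-\eta)\,b(F)/p+o(1).\qquad\square$$

**Proof of Proposition 3.** (a) Lemma 4(b) gives $\|\tilde Y-z_n\|_2\le C(n^{-1/2}+\eta m^{-1/2})$. Projection onto $[0,1]$ does not increase the distance to $y^*$, and $Q(\mu_k)-y^*=O(1/n)$. The regret bound now follows from Lemma 4(a) and (2). This step uses only the assumptions of Lemma 4.

For the bias, Lemma 1 with $z=z_n$ and Lemma 4(c) give

$$|nB_n(F)-(1-\eta)b(F)|\le C\sqrt n\,m^{-3/4}+o(1).\tag{10}$$

The right side tends to zero when $m/n^{2/3}\to\infty$, uniformly in $F$ if $\beta>1$.

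(b) The regret bound just proved is $O(n^{-2/3})$ for this choice of $m$. We calibrate $\eta$ on the uniform distribution $F^\circ$ on $[0,1]$, and then show that the calibration transfers to every $F$.

For $F^\circ$, the right side of (10) is $CM^{-3/4}+o(1)$, with $C$ independent of $M$. Fix $M$ large. For all large $n$, the bias $B_n(F^\circ)$ is then positive at $\eta=0$ and negative at $\eta=2$. It is continuous in $\eta$, so it vanishes at some $\eta_n$. Since $B_n(F^\circ)/p$ involves $p$ and $c$ only through $q$, so do $M$ and $\eta_n$.

Fix $F\in\mathcal F_1$ and put $z=Q(\mu_k)$. It suffices to prove

$$nB_n(F)=nB_n(F^\circ)/f(z)+o(1).\tag{11}$$

We apply (6) to $F$ at $z$ and to $F^\circ$ at $\mu_k$, using the same $U_i$. By Lemma 4(c), the covariance terms on the two sides of (11) agree up to $o(1)$.

To compare the remainders, let $\alpha(v)=v-n^{-1}\sum_iI_{U_i\le v}$ on $[0,1]$, and $\alpha=0$ elsewhere. With $F$ capped as in Lemma 1, define

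$$H_n=n^{1/3}(\tilde Y-z),\qquad W_n(x)=n^{2/3}\big[\alpha\big(F(z+n^{-1/3}x)\big)-\alpha(\mu_k)\big],$$

$$H_n^\circ=\frac{n^{1/3}(\tilde U-\mu_k)}{f(z)},\qquad W_n^\circ(x)=n^{2/3}\big[\alpha\big(\mu_k+f(z)n^{-1/3}x\big)-\alpha(\mu_k)\big].$$

After a change of variables, the remainders on the two sides of (11) are $pE\int_0^{H_n}W_n$ and $pE\int_0^{H_n^\circ}W_n^\circ$. We use three facts.

- By Lemma 4(a)–(b) and $\epsilon=O(n^{-1/3})$, both $H_n$ and $H_n^\circ$ are bounded in $L^2$, and $\|H_n-H_n^\circ\|_2\to0$.
- As in Lemma 1, $\|W_n(x)\|_6+\|W_n^\circ(x)\|_6\le C(1+\sqrt{|x|})$.
- Since $\|\alpha(v)-\alpha(v')\|_2^2\le|v-v'|/n$, Taylor's theorem for $F$ gives $\|W_n(x)-W_n^\circ(x)\|_2\to0$ uniformly on bounded sets.

By the first two facts and the argument for (7), the region $|x|>L$ contributes $O(L^{-1/6})$ to each expected integral, uniformly in $n$. By the Cauchy–Schwarz inequality, the contributions of $|x|\le L$ differ by at most

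$$\int_{-L}^L\|W_n-W_n^\circ\|_2\,dx+\big(E|H_n-H_n^\circ|\big)^{1/2}\Big(\int_{-L}^L\|W_n^\circ\|_2^2\,dx\Big)^{1/2},$$

which tends to zero. Letting $n\to\infty$ and then $L\to\infty$ proves (11). □

**Proof of Theorem 1.** Part (a) follows from the last assertion of Proposition 1, because $b(F)>0$. Part (b) is the second assertion of Proposition 2. Part (c) is Proposition 3(a) with $\eta=1$ and $m=\lceil n^{2\beta/(2\beta+1)}\rceil$ when $\beta>1$, and Proposition 3(b) when $\beta=1$. □

**Proof of Proposition 4.** Use the path of Lemma 3(b) with a small fixed $\epsilon$, and let $D=[y_0-\epsilon,y_0+\epsilon]$. Choose $\tau\in(0,\epsilon]$ such that $F_t\in\mathcal F_\beta$ and $y_t\in D$ for $0\le t\le\tau$.

Fix $t$ and $y$. By monotonicity, $\omega(v)=n^{-1}\sum_iP_t(Y>y\mid U_i=v)$ is nondecreasing. Moreover,

$$\Gamma_t(I_{Y>y},x)=\Lambda(F_t(x)),\qquad\text{where }\ \Lambda(u)=\int_u^1\Big(\omega(v)-\int_0^1\omega\Big)dv.$$

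The function $\Lambda$ is concave and vanishes at $0$ and $1$. It is therefore nonnegative and satisfies $\Lambda(u')\ge\Lambda(u)\min\{u'/u,(1-u')/(1-u)\}$. For $x,y\in D$, this gives

$$\Gamma_t(I_{Y>y},y)\ge(1-C\epsilon)\,\Gamma_t(I_{Y>y},x).$$

Now $\bar\psi=\int\psi'(x)(1-\hat F(x))\,dx$, and $\psi'$ is a probability density on $D$. We average the last inequality against $\psi'$ and apply Lemma 3(a). Discarding the nonnegative contribution of $y\notin D$, we find

$$nB_n(F_t)=np\int_0^1\Gamma_t(I_{Y>y},y)\,dy\ge p(1-C\epsilon)\,\frac d{dt}\int_DP_t(Y>y)\,dy.$$

By consistency, $\int_DP_t(Y>y)\,dy\to y_t-(y_0-\epsilon)$. Integrating over $[0,\tau]$ gives

$$\liminf_n\ \sup_{0\le t\le\tau}nB_n(F_t)\ge p(1-C\epsilon)\,\frac{y_\tau-y_0}{\tau}.$$

Letting $\epsilon\to0$ and using Lemma 3(b), we obtain $\liminf_n\sup_{\mathcal F_\beta}nB_n/b\ge1$.

The same argument applies to every smaller ball, with its center as the base. Hence each relatively closed set $\{g:nB_n(F_g)\le(1-1/L)b(F_g)\text{ for all }n\ge N\}$ is nowhere dense. Baire's theorem gives the claim. □

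**Proof of Theorem 2.** Take $\Theta$ so small that, on the closed ball of twice its radius, $\theta$ is interior to the natural parameter space, $F_\theta$ is regular, and $V_1>0$. We set the maximum likelihood estimate to $0$ if it does not exist in this larger ball. That event has exponentially small probability, uniformly on $\Theta$. Put $V_*=V_0V_1/(V_0-V_1)$, so that $R_*=pf_\theta(y^*)V_*/2$.

(a) The map $\theta\mapsto E_\theta T$ has Jacobian $\mathrm{Cov}_\theta(T)$. By Lemma 3(a), $y^*$ is continuously differentiable in $\theta$, with gradient $\mathrm{Cov}_\theta(T,\chi_0)$. A first-order expansion in $\bar T$ therefore gives

$$\|Y_{ml}-y^*-\bar\chi_1\|_2=o(n^{-1/2}).$$

By Lemma 2 for uniform demand, the covariance of $U_{(k)}$ and $q-\hat F(y^*)$ is $q(1-q)/n+o(1/n)$, as is each of their variances. Hence $\|U_{(k)}-q-(q-\hat F(y^*))\|_2=o(n^{-1/2})$. Expanding $Q$ at $q$ gives

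$$\|X_{(k)}-y^*-\bar\chi_0\|_2=o(n^{-1/2}).$$

Both $Y_{ml}-y^*$ and $X_{(k)}-y^*$ have fourth moments $O(n^{-2})$. All these estimates are uniform on $\Theta$, because the derivatives involved are uniformly continuous.

Since $\ell$ is continuous and bounded on the larger ball, the proposed order satisfies

$$\|Y-y^*-\bar\chi\|_2=o(n^{-1/2}),\qquad \chi=\chi_1+\ell(\chi_1-\chi_0).$$

As $\chi_1$ is orthogonal to $\chi_1-\chi_0$,

$$\mathrm{Cov}(\chi,\chi_0)=V_1-\ell(V_0-V_1)=0,\qquad \mathrm{Var}(\chi)=V_1+\ell^2(V_0-V_1)=V_*.$$

The first equality and Lemma 1 with $z=y^*$ give $nB_n\to0$. The second equality, the quadratic expansion of the regret in (1), and the fourth moment bound give $nR_n\to R_*$. The same expansion gives the stated values of $R_{ml}$ and $R_{saa}$.

(b) Suppose that, for some $\gamma\in(0,1)$, we have $nR_n\le(1-\gamma)R_*$ on $\Theta'$ along a subsequence. We work along that subsequence. Fix $\theta_0\in\Theta'$, and let $V_0,V_1,V_*$ and $\psi=\chi_1$ be evaluated at $\theta_0$. For small $\tau$, the path $dF_t\propto e^{t\psi}dF_{\theta_0}$, $0\le t\le\tau$, stays in $\Theta'$. Write $\chi_{0,t}$ for $\chi_0$ under $F_t$.

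Let $D\subset J$ be a short closed interval centered at the optimal order for $\theta_0$. Take $\tau$ so small that every $y_t$ lies in the middle half of $D$, and let $Y'$ be the projection of $Y$ onto $D$. By (2), $E_t(Y-y_t)^2=O(1/n)$ uniformly in $t$, so $P_t(Y\ne Y')=O(1/n)$. Hölder's inequality then gives

$$|\mathrm{Cov}_t(Y-Y',\bar\chi_{0,t})|\le\|Y-Y'\|_{6/5}\,\|\bar\chi_{0,t}\|_6=O(n^{-4/3}).$$

By Lemma 1 and profit-unbiasedness, $n\,\mathrm{Cov}_t(Y',\bar\chi_{0,t})\to0$ for each $t$. This quantity is also uniformly bounded, by the Cauchy–Schwarz inequality.

Put $a=V_1/V_0$. Lemma 3(a) gives

$$\frac d{dt}E_tY'\le\Big[nE_t(Y'-y_t)^2\ \mathrm{Var}_t(\psi-a\chi_{0,t})\Big]^{1/2}+a\,n\,\mathrm{Cov}_t(Y',\bar\chi_{0,t}),$$

and (1) gives $E_t(Y'-y_t)^2\le2R_n(F_t)/(p\min_Df_t)$.

We average over $[0,\tau]$ and let $n\to\infty$. The last term vanishes by bounded convergence, and the left side tends to the difference quotient of $y_t$ over $[0,\tau]$. We then let $\tau\to0$ and shrink $D$ to a point. By Lemma 3(a), the difference quotient tends to $\mathrm{Cov}(\chi_1,\chi_0)=V_1$, while the variance tends to $V_1-V_1^2/V_0$. Therefore

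$$V_1^2\le(1-\gamma)\,V_*\Big(V_1-\frac{V_1^2}{V_0}\Big)=(1-\gamma)V_1^2,$$

which contradicts $V_1>0$. □
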